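\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\hn}{\hat n}
\newcommand{\db}{\bar\partial}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\!\langle #2\rvert}
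\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad\ignorespaces}
\title{\textbf{Exact heralded quantum communication\\
through a single pure-loss bosonic mode}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how large a quantum system can pass through one use
of the pure-loss bosonic channel with no error at all, when the receiver
is allowed to declare failure. At transmissivity $0<\eta<1$, an $M$-level
system can be transmitted exactly with positive probability if and only if
$M<(1+\eta)/(1-\eta)$. A qubit therefore needs $\eta>1/3$, a range that
includes channels of zero quantum capacity. The codes are explicit and
have finite energy, although no code with finite photon support is exact.
The converse assumes no energy constraint and rests on a holomorphic
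determinant built from the encoder and decoder. For $M$ strictly above the
threshold, the success probability must tend to zero with the conditional
error, uniformly over all codes. At low loss, finite-energy
Gottesman--Kitaev--Preskill codes turn the mode into an exact erasure
channel with exponentially small erasure probability. We also determine
which mixed two-mode Gaussian states can be filtered locally, from one
copy, into an exact maximally entangled state. A two-mode squeezed vacuum
with squeezing $r$ and pure loss on one arm yields a perfect Bell pair if
and only if $\eta\tanh^2r>1/3$.
\end{abstract}

\tableofcontents

\section{Introduction}

A receiver who may declare failure can ask for more than high fidelity.
The transmission can be required to be perfect whenever it is accepted. A
code with this property converts a noisy channel into an erasure channel,
and we call it an \emph{exact heralded code}. Capacity theorems do not
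decide whether such codes exist. Even a strong converse says only that
their success probability is small above capacity.

We study this question for the pure-loss bosonic channel, which mixes a
signal mode with vacuum at a beam splitter of transmissivity $\eta$. Its
quantum capacity is $q_\eta=\max\{0,\log_2[\eta/(1-\eta)]\}$
\cite{HW01,WPG07}. With two modes the answer is simple. Encode $M$ levels
in the states $\ket j\ket{M-1-j}$, and accept if all $M-1$ photons
arrive~\cite{CY95,CLY97}. This is exact for every $M$ and every $\eta>0$.
A single mode has only one state of each photon number, so the method is
unavailable there. We ask whether one mode can carry even a qubit exactly
and, if so, how many levels it can carry.

\paragraph{Literature review.}
Wilde proved the strong converse at $q_\eta$ without an energy
constraint~\cite{Wil26}. That proof draws quantitative estimates from an
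exact relation: a dark mode shared by two parties is in its vacuum. It
works at finite photon support and removes the cutoff by continuity. The
present paper began by asking what such a dark-mode relation permits
exactly. The answer cannot be seen at any finite cutoff, and its threshold
differs from the capacity threshold.

Perfect probabilistic error correction was studied by Koashi and
Ueda~\cite{KU99}. Kukulski, Pawela, and Pucha{\l}a gave necessary and
sufficient Kraus-operator conditions in finite dimension
\cite[Theorem~1]{KPP22}, and we start from one of them. For one lossy
mode, heralded noiseless amplification can bring the conditional error
arbitrarily close to zero~\cite{Ral11,Mic12}. In the scheme of Mi\v{c}uda
et al.\ this holds for every $M$ and $\eta$, but the error is never zero
and the success probability vanishes in the limit.

Gottesman--Kitaev--Preskill (GKP) codes~\cite{GKP01} protect very well
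against loss under deterministic decoding~\cite{Alb18,NAJ19}. Zheng et al.\
computed their near-optimal fidelity and showed that multimode GKP codes
achieve $q_\eta$ when $\eta/(1-\eta)$ is an integer~\cite{Zhe24}. Harris
et al.\ derived the logical GKP channel under loss, including the case in
which the lost light is measured~\cite{HMBM25}. These analyses concern
small but nonzero logical errors. In our setting the accepted error is
zero, and nobody has access to the lost light.

For states, exact purification from one copy is known to be severely
restricted~\cite{Ken98,HHH99}. Every entangled two-mode Gaussian state is
distillable from many copies~\cite{GDCZ01}, and total-photon-number
measurements on two or more copies can remove loss~\cite{DGCZ00}. Gaussian
operations alone cannot distill Gaussian states~\cite{ESP02,Fiu02}. We know
of no earlier exact heralded code for one lossy mode, no earlier bound on
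its dimension, and no earlier exact single-copy purification of a mixed
two-mode Gaussian state.

\paragraph{Contribution and proof idea.}
We prove that an exact heralded code of dimension $M$ exists on one mode
precisely when
\begin{equation}
 M<M_\eta\coloneqq\frac{1+\eta}{1-\eta}.
 \label{eq:threshold}
\end{equation}
The number $\log_2M_\eta$ is familiar as the Holevo--Werner transposition
bound on the quantum capacity~\cite{HW01}, a problem for which it is not
tight. Here it is the exact answer. The transposition argument does not
explain this, because that bound is additive, whereas two modes carry
every finite dimension exactly.

The construction takes residues of a pair of entire functions whose zeros
form two interlaced lattices. For the converse, we write the exactness
condition as a matrix-valued $\db$ equation with a rapidly decaying
solution $S$. The decoder supplies a vector $u$ of entire functions.
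Although $S$ is not holomorphic, the determinant
$\det(u,Su,\ldots,S^{M-1}u)$ is. When $M\geq M_\eta$ it tends to zero at
infinity, so it vanishes identically. This produces an invariant subspace
of $S$, and a trace over the quotient shows that the success probability
is zero.

Three further theorems accompany the threshold. The converse is stable
under small errors when $M>M_\eta$. Exact codes can succeed with
probability near one when $\log_2M$ is a sufficiently large constant below
$q_\eta$. Finally, the threshold decides exact single-copy purification
for all mixed two-mode Gaussian states.

\paragraph{Paper organization.}
Section~\ref{sec:main} states the results, and Section~\ref{sec:moments}
turns exactness into a moment problem. Sections~\ref{sec:construction}
and~\ref{sec:converse} prove the two directions of the threshold theorem.
Sections~\ref{sec:stability}, \ref{sec:gkp}, and~\ref{sec:gaussian} treat
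stability, success probability, and Gaussian states.
Section~\ref{sec:conclusion} lists open questions. Two appendices contain
routine Gaussian calculations.

\section{Channel, heralded codes, and main theorems}\label{sec:main}

\subsection{Notation and the single-mode channel}

Let $\cH$ be the one-mode Fock space, with number states $\ket m$,
annihilation operator $a$, and $\hn\coloneqq a^\dagger a$. Throughout,
$M\geq2$ is an integer, $0<\eta<1$, and $\gamma\coloneqq1-\eta$. Logical
indices run from $0$ to $M-1$. We write $\ket{\Phi_M}$ for
$M^{-1/2}\sum_j\ket j\ket j$ and $\Phi_M$ for its projector. Unlabeled
norms of operators are operator norms, and $dA$ is area measure on $\CC$.

The beam-splitter isometry from the input $A$ to the receiver $B$ and the
environment $E$ is
\begin{equation}
 V\coloneqq\sum_{k\geq0}K_k\otimes\ket k_E,
 \qquad
 K_k\coloneqq\sqrt{\gamma^k/k!}\;\eta^{\hn/2}a^k.
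 \label{eq:kraus}
\end{equation}
The pure-loss channel is $\cL_\eta(Z)\coloneqq\Tr_E[VZV^\dagger]$. For
$0<\xi<1$, the symbol $\xi^{\hn/2}a^k$ denotes the bounded extension of
that operator.

\subsection{Heralded codes and the threshold}

A \emph{heralded code} of dimension $M$ consists of a channel
$\cE\colon\CC^M\to A$ and a completely positive, trace-nonincreasing map
$\cD\colon B\to\CC^M$. The map $\cD$ is the accepting branch of the
decoder. Define the success probability $p$ and, when $p>0$, the
conditional error $\varepsilon$ by
\begin{equation}
 \omega\coloneqq(\id\otimes\cD\circ\cL_\eta\circ\cE)(\Phi_M),
 \qquad p\coloneqq\Tr\omega,
 \qquad \varepsilon\coloneqq1-\frac{\Tr[\Phi_M\omega]}p.
\end{equation}
The code is \emph{exact} if $p>0$ and $\varepsilon=0$. Equivalently,
$\cD\circ\cL_\eta\circ\cE=p\id$ with $p>0$. There is no restriction on the
energy of the encoded states.

\begin{theorem}[Exact threshold]\label{thm:main}
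An exact heralded code of dimension $M$ for one use of $\cL_\eta$ exists if
and only if $M<M_\eta$. In that case the encoder can be chosen to be an
isometry whose code vectors have exponentially decaying photon-number
distributions.
\end{theorem}

For example, the balanced channel $\eta=1/2$ carries a qubit exactly but
not a qutrit. The theorem also determines how fast the photon-number
distribution can decay, and it settles the amplifier.

\begin{corollary}[Necessary photon-number tails]\label{cor:tails}
Let $0<x<1$. There is an exact code with an isometric encoder, all of whose
code vectors $\ket c$ satisfy $\sum_mx^{-m}|\langle m|c\rangle|^2<\infty$,
if and only if $M<M_{x\eta}$. In particular, a code space spanned by
finite superpositions of number states or of coherent states has no exact
heralded decoder.
\end{corollary}

\begin{corollary}[Amplifier]\label{cor:amp}
One use of the quantum-limited amplifier with gain $G>1$ admits an exact
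heralded code of dimension $M$ if and only if $M<(G+1)/(G-1)$.
\end{corollary}

The next theorem shows that the threshold matters for approximate codes
too. Above it, the vanishing success probability in the scheme
of~\cite{Mic12} cannot be avoided by any code of any energy.

\begin{theorem}[Stability of the converse]\label{thm:stable}
Suppose that $M>M_\eta$. For every $p_0>0$ there is $\varepsilon_0>0$,
depending only on $M$, $\eta$, and $p_0$, such that every heralded code of
dimension $M$ with $p\geq p_0$ has $\varepsilon\geq\varepsilon_0$.
\end{theorem}

Well below the threshold, exact transmission can succeed almost always.

\begin{theorem}[Exact erasure conversion]\label{thm:gkp}
Suppose that
\begin{equation}
 \delta\coloneqq8\exp\!\left(-\frac{\pi\eta}{2M(1-\eta)}\right)<1.
\end{equation}
Then a square-lattice GKP code of dimension $M$ and sufficiently large
finite energy has an exact heralded decoder with $p\geq1-\delta$.
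\end{theorem}

For a qubit at $\eta=0.9$ this gives $p>0.993$, compared with $p=0.9$ for
the two-mode dual-rail code. In general, a prescribed erasure probability
$\delta_0\in(0,1)$ is attainable on one mode whenever
$\log_2M\leq q_\eta-\log_2[(2/\pi)\ln(8/\delta_0)]$.

\subsection{Exact purification from one copy}

We say that a state $\rho_{AB}$ \emph{yields $\Phi_M$ exactly} if there are
contractions $X\colon A\to\CC^M$ and $Y\colon B\to\CC^M$ with
\begin{equation}
 (X\otimes Y)\rho(X\otimes Y)^\dagger=p\,\Phi_M,\qquad p>0.
 \label{eq:filter}
\end{equation}
Allowing a sum of product Kraus operators, as in protocols with classical
communication, gives the same notion. Indeed, every term of the sum must
then be proportional to $\Phi_M$.

\begin{theorem}[Two-mode Gaussian states]\label{thm:gaussian}
Let $\rho_{AB}$ be a mixed Gaussian state with one mode per party. Let
$\Sigma$ be its covariance matrix, normalized so that the vacuum has
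$\Sigma=I$, with diagonal blocks $\Sigma_A$ and $\Sigma_B$. Then $\rho$
yields $\Phi_M$ exactly if and only if the smaller symplectic eigenvalue of
$\Sigma$ equals one and
\begin{equation}
 M<\frac{|\det\Sigma_A-\det\Sigma_B|}{\det\Sigma-1}.
 \label{eq:gaussian}
\end{equation}
For a two-mode squeezed vacuum with squeezing $r>0$, one arm of which has
passed through $\cL_\eta$, the criterion is
$\eta\tanh^2r>(M-1)/(M+1)$.
\end{theorem}

\subsection{Why one third suffices for a qubit}

We give an informal picture, which the proofs do not use. Coherent states
on a lattice are incomplete if the lattice has fewer than one point per
area $\pi$. They are overcomplete if it has more~\cite{Per71,BBGK71}.

Build the two codewords from coherent states on two interlaced lattices,
each of density $\kappa$ in these units. At the receiver each lattice has
density $\kappa/\eta$. If this is less than one, the receiver has a vector
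orthogonal to either whole lattice, and can use the two vectors to exclude
bit flips. At the environment the union of the lattices has density
$2\kappa/\gamma$. If this exceeds one, a superposition on the first lattice
can \emph{equal} a superposition on the second. The environment is then
left in the same state by both codewords, which excludes phase flips. The
requirements $\gamma/2<\kappa<\eta$ are compatible exactly when $\eta>1/3$.

\section{Exact codes as a moment problem}\label{sec:moments}

\subsection{Reduction to one pair of Kraus operators}

For $0<\xi<1$, call bounded operators $C\colon\CC^M\to\cH$ and
$D\colon\cH\to\CC^M$ an \emph{exact pair at $\xi$} if
\begin{equation}
 D\,\xi^{\hn/2}a^k\,C=f_kI\qquad\text{for all }k\geq0,
 \label{eq:pair}
\end{equation}
where the scalars $f_k$ are not all zero. The following lemma is
\cite[Theorem~1(D)]{KPP22} adapted to our channel.

\begin{lemma}\label{lem:pair}
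For an exact code, some Kraus operator $C$ of $\cE$ and some Kraus operator
$D$ of $\cD$ form an exact pair at $\eta$. Conversely, an exact pair
$(C,D)$ at $\eta$ gives an exact code whose encoder is an isometry onto
$\ran C$.
\end{lemma}
\begin{proof}
The products $DK_kC$ form a Kraus family for $p\id$. That map has a
rank-one Choi operator, so every product is a multiple of $I$, and at least
one is nonzero.

Conversely, \eqref{eq:pair} makes $C$ injective. Put
$\Gamma\coloneqq(C^\dagger C)^{1/2}$. Encode with the isometry
$C\Gamma^{-1}$ and decode with the contraction $\Gamma D/\norm{\Gamma D}$.
The Kraus operators of the composite map are multiples of $I$, and not all
of them vanish.
\end{proof}

\subsection{Entire functions}

For $t>0$, let $\cF_t$ be the Hilbert space of entire functions with
\begin{equation}
 \langle g,h\rangle_t\coloneqq
 \frac t\pi\int\overline{g(z)}h(z)e^{-t|z|^2}\,dA(z).
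\end{equation}
We use the following standard facts~\cite[Chapter~2]{Zhu12}. The functions
$(\sqrt t\,z)^m/\sqrt{m!}$ form an orthonormal basis, which we identify
with $\ket m$. The map $g\mapsto g(z)e^{-t|z|^2/2}$ is the inner product
with a unit vector. Hence
\begin{equation}
 |g(z)|\leq\norm g_{\cF_t}e^{t|z|^2/2},
 \qquad |g(z)|=o(e^{t|z|^2/2})\quad\text{as }|z|\to\infty,
 \label{eq:growth}
\end{equation}
where the second statement follows by approximating $g$ by polynomials.

Represent $A$, $B$, and $E$ by $\cF_1$, $\cF_\eta$, and $\cF_\gamma$. Then
$\eta^{\hn/2}\colon B\to A$ is the inclusion $\cF_\eta\subset\cF_1$, and
$a^\dagger$ is multiplication by $z$ on $\cF_1$. Eq.~\eqref{eq:kraus} gives
\begin{equation}
 V^\dagger(h\otimes g)=hg,\qquad h\in\cF_\eta,\quad g\in\cF_\gamma.
 \label{eq:multiplication}
\end{equation}
Given $C$ and $D$, define column vectors of functions $c$, $u$, and $\mu$ by
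\begin{equation}
 c_j\coloneqq C\ket j\in\cF_1,\qquad
 u_i\coloneqq D^\dagger\ket i\in\cF_\eta,\qquad
 \mu_j(z)\coloneqq\pi^{-1}\overline{c_j(z)}e^{-|z|^2}.
 \label{eq:ucmu}
\end{equation}
Their \emph{moment matrices} are $\int z^ku\mu^T\,dA$ for $k\geq0$. The
entries are
\begin{equation}
 \int z^ku_i\mu_j\,dA=\langle c_j,z^ku_i\rangle_1
 =\overline{\bra iD\eta^{\hn/2}a^kC\ket j}.
 \label{eq:moments}
\end{equation}
Thus $(C,D)$ is an exact pair at $\eta$ if and only if all moment matrices
are multiples of $I$ and at least one is nonzero.

\section{A construction from residues on a lattice}\label{sec:construction}

Suppose that $M<M_\eta$, which is equivalent to $\eta>(M-1)/(M+1)$. Choose
$\kappa$ with
\begin{equation}
 \frac1{M+1}<\kappa<\frac\eta{M-1}.
 \label{eq:kappa}
\end{equation}
Put $\ell\coloneqq\sqrt{\pi/\kappa}$ and
$\Lambda\coloneqq\ell(\ZZ+i\ZZ)$, and let $P$ be the Weierstrass sigma
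function of $\Lambda$. We need only its classical properties: $P$ is
entire, its zeros are simple and are exactly the points of $\Lambda$, and
$|P(z)|e^{-\kappa|z|^2/2}$ is $\Lambda$-periodic~\cite[Chapter~1]{Zhu12}.
With $z_0\coloneqq\ell(1+i)/2$, define
\begin{equation}
 Q(z)\coloneqq e^{\kappa\bar z_0z-\kappa|z_0|^2/2}P(z-z_0).
\end{equation}
Then $|Q(z)|e^{-\kappa|z|^2/2}$ is the same periodic function, translated
by $z_0$. It follows that $|P|$ and $|Q|$ are $O(e^{\kappa|z|^2/2})$. Each
is also bounded below by a positive multiple of $e^{\kappa|z|^2/2}$ on any
set at positive distance from its zeros.

For integers $\alpha,\beta$ with $\alpha+\beta>0$, define
\begin{equation}
 L_{\alpha,\beta}(g)\coloneqq
 \sum_{\lambda\in\Lambda}\Res_{z=\lambda}\frac g{P^\alpha Q^\beta}
 =\frac1{2\pi i}\sum_{\lambda\in\Lambda}
 \oint_{|z-\lambda|=\ell/4}\frac{g\,dz}{P^\alpha Q^\beta}.
\end{equation}
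The circles stay a fixed distance from the zeros of $P$ and $Q$. By
\eqref{eq:growth}, the integrand is at most a constant times
$\norm g_{\cF_t}e^{-[(\alpha+\beta)\kappa-t]|z|^2/2}$. Therefore
\begin{equation}
 L_{\alpha,\beta}\text{ is a bounded functional on }\cF_t
 \text{ whenever }t<(\alpha+\beta)\kappa.
 \label{eq:bounded}
\end{equation}

\begin{lemma}[Residue orthogonality]\label{lem:residue}
If $\alpha+\beta=2$ and $\alpha\neq1$, then $L_{\alpha,\beta}$ vanishes on
all polynomials. The functional $L_{1,1}$ does not.
\end{lemma}
\begin{proof}
Let $g$ be a polynomial. If $\alpha\leq0$, then $g/(P^\alpha Q^\beta)$ has
no poles on $\Lambda$. If $\alpha\geq2$, then $\beta\leq0$ and all its
poles lie on $\Lambda$. In this case integrate around the square centered
at the origin with half-side $(n+\frac12)\ell$. Its boundary is at distance
at least $\ell/2$ from $\Lambda$, so the integrand there is
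$O(|g(z)|e^{-\kappa|z|^2})$. Letting $n\to\infty$ shows that the residues
sum to zero.

For the last assertion, the function $P(z)/z$ belongs to
$\cF_{3\kappa/2}$, and $L_{1,1}(P/z)=1/Q(0)\neq0$. Polynomials are dense in
$\cF_{3\kappa/2}$, and $L_{1,1}$ is bounded there by~\eqref{eq:bounded}.
\end{proof}

Define the decoder vectors $u_i$ and the codewords $c_j$ by
\begin{equation}
 u_i\coloneqq P^iQ^{M-1-i},
 \qquad
 \langle c_j,g\rangle_1\coloneqq L_{j+1,M-j}(g)\quad\text{for }g\in\cF_1.
 \label{eq:code}
\end{equation}
The upper bound in~\eqref{eq:kappa} gives $u_i\in\cF_\eta$. The lower bound
and~\eqref{eq:bounded} show that $c_j\in\cF_1$ exists. Canceling powers of
$P$ and $Q$ and applying Lemma~\ref{lem:residue}, we obtain
\begin{equation}
 \langle c_j,z^ku_i\rangle_1=L_{1+j-i,\,1+i-j}(z^k)
 =\delta_{ij}L_{1,1}(z^k),
\end{equation}
and $L_{1,1}(z^k)\neq0$ for some $k$. By~\eqref{eq:moments} this is an
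exact pair, so Lemma~\ref{lem:pair} gives an exact code.

Finally, fix $1<t<(M+1)\kappa$. The sum $\sum_mt^m|\langle m|c_j\rangle|^2$
is the squared norm of $L_{j+1,M-j}$ on $\cF_t$, and is therefore finite.
This proves the existence part of Theorem~\ref{thm:main}, including the
decay of the photon-number distributions.

\section{A holomorphic determinant for the converse}\label{sec:converse}

\subsection{Vanishing moments and Gaussian decay}

Write $\db\coloneqq\partial/\partial\bar z$. The first step is a standard
use of the Cauchy kernel with a holomorphic weight factor;
see~\cite{BA82} for the general method.

\begin{lemma}\label{lem:cauchy}
Let $t>0$, and let $\Psi$ be a smooth matrix-valued function on $\CC$ with
$\norm{\Psi(z)}=O(e^{-t|z|^2/2})$. Suppose that $\int z^k\Psi\,dA=0$ for all
$k\geq0$. Then there is a smooth $S$ with $\db S=\Psi$ and
$\norm{S(z)}=O(e^{-t|z|^2/2})$.
\end{lemma}
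\begin{proof}
The Cauchy transform $S(w)\coloneqq\pi^{-1}\int\Psi(z)(w-z)^{-1}dA(z)$ is
smooth and solves $\db S=\Psi$. For fixed $w$, the function
$(e^{t\bar w(z-w)}-1)/(w-z)$ is entire in $z$. Its Taylor polynomials about
$w$ are bounded by $t|w|e^{t|w||z-w|}$. By dominated convergence, its
integral against $\Psi$ vanishes. Hence
\begin{equation}
 S(w)=\frac1\pi\int\frac{e^{t\bar w(z-w)}}{w-z}\,\Psi(z)\,dA(z).
\end{equation}
Now $|e^{t\bar w(z-w)}|e^{-t|z|^2/2}=e^{-t|w|^2/2}e^{-t|z-w|^2/2}$, and
$|\zeta|^{-1}e^{-t|\zeta|^2/2}$ is integrable. This proves the bound.
\end{proof}

\subsection{Scalar moment matrices must vanish}

\begin{proposition}\label{prop:vanish}
Let $s,t>0$ satisfy $2s\leq(M-1)t$. Let $u\colon\CC\to\CC^M$ be entire and
$\mu\colon\CC\to\CC^M$ be smooth, with
\begin{equation}
 |u(z)|=o(e^{s|z|^2/2}),\qquad |u(z)|\,|\mu(z)|=O(e^{-t|z|^2/2}).
\end{equation}
If every moment matrix $\int z^ku\mu^TdA$ is a multiple of $I$, then every
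moment matrix is zero.
\end{proposition}
\begin{proof}
We may assume $u\not\equiv0$. Put
\begin{equation}
 \phi\coloneqq\mu^Tu/M,\qquad \Psi\coloneqq u\mu^T-\phi I.
\end{equation}
Taking traces shows that the $k$th moment matrix equals
$(\int z^k\phi\,dA)I$. Thus all moments of $\Psi$ vanish, and we must show
that those of $\phi$ vanish too. Let $S$ be given by
Lemma~\ref{lem:cauchy}.

\step{1. The exterior products are holomorphic.}
Set $v_k\coloneqq S^ku$. Since $\db u=0$, the product rule gives, for
$k\geq1$,
\begin{equation}
 \db v_k=\sum_{i=0}^{k-1}S^i\Psi v_{k-1-i}
 =\sum_{i=0}^{k-1}(\mu^Tv_{k-1-i})\,v_i-k\phi\,v_{k-1}.
\end{equation}
At each point this is a linear combination of $v_0,\ldots,v_{k-1}$. Define
\begin{equation}
 w_r\coloneqq v_0\wedge v_1\wedge\cdots\wedge v_{r-1},\qquad 1\leq r\leq M.
\end{equation}
Every term of $\db w_r$ has a repeated factor, so each $w_r$ is entire.

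\step{2. The determinant vanishes.}
By Hadamard's inequality,
\begin{equation}
 |w_M|\leq|u|^M\norm S^{M(M-1)/2}
 =o\!\left(\exp\!\left[\tfrac M4\bigl(2s-(M-1)t\bigr)|z|^2\right]\right).
\end{equation}
The exponent is nonpositive, so $w_M\to0$ at infinity. Liouville's theorem
gives $w_M\equiv0$.

\step{3. An invariant subspace.}
Let $r$ be the largest index with $w_r\not\equiv0$. Then $1\leq r<M$, and
the zero set $Z$ of $w_r$ has no finite accumulation point. For $z\notin Z$,
let $W(z)$ be the $r$-dimensional span of $v_0(z),\ldots,v_{r-1}(z)$. Since
$w_{r+1}\equiv0$, we have $v_r\in W$, so $S$ leaves $W$ invariant. Since
$u\in W$, the matrix $\Psi$ also leaves $W$ invariant, and it acts on
$\CC^M/W$ as the scalar $-\phi$.

\step{4. The trace over the quotient.}
For $z\notin Z$, let $T(z)$ be the trace of the map induced by $S(z)$ on
$\CC^M/W(z)$. It is a sum of $M-r$ eigenvalues of $S(z)$, so
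\begin{equation}
 |T(z)|\leq M\norm{S(z)}.
 \label{eq:Tbound}
\end{equation}
For a matrix $X$, let $\widehat X$ act on $\bigwedge^r\CC^M$ by applying
$X$ to one factor at a time and summing. The map $X\mapsto\widehat X$ is
linear. If $X$ leaves $W$ invariant, then $\widehat Xw_r=\Tr(X|_W)w_r$.
Outside $Z$ we therefore have
\begin{equation}
 (\Tr S-\widehat S)w_r=Tw_r,\qquad
 (\Tr\Psi-\widehat\Psi)w_r=-(M-r)\phi\,w_r.
\end{equation}
The first identity shows that $T$ is smooth outside $Z$. Apply $\db$ to it,
use $\db w_r=0$ and $\db S=\Psi$, and compare with the second. This gives
\begin{equation}
 \db T=-(M-r)\phi\qquad\text{on }\CC\setminus Z.
\end{equation}

Apply Stokes' theorem to $z^kT\,dz$ on a large disk whose boundary avoids
$Z$, with small disks about the points of $Z$ removed. By
\eqref{eq:Tbound}, $T$ is bounded near $Z$, so the small circles contribute
nothing as they shrink. The Gaussian decay of $S$ removes the outer
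boundary term as the disk grows. Hence $(M-r)\int z^k\phi\,dA=0$ for every
$k$. Since $r<M$, the proof is complete.
\end{proof}

\subsection{Completion of the threshold theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence was proved in Section~\ref{sec:construction}. Suppose that
$M\geq M_\eta$, or equivalently $2\eta\leq(M-1)\gamma$. For any $C$ and $D$,
the functions in~\eqref{eq:ucmu} satisfy $|u|=o(e^{\eta|z|^2/2})$ and
$|u||\mu|=O(e^{-\gamma|z|^2/2})$ by~\eqref{eq:growth}.
Proposition~\ref{prop:vanish}, with $s=\eta$ and $t=\gamma$, shows that
$(C,D)$ is not an exact pair. By Lemma~\ref{lem:pair}, there is no exact
code.
\end{proof}

We have shown, for every $0<\xi<1$, that
\begin{equation}
 \text{an exact pair at $\xi$ exists}\iff M<M_\xi.
 \label{eq:pair-threshold}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
The tail condition on $\ran C$ means that $C=x^{\hn/2}C'$ for a bounded
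$C'$. Since
\begin{equation}
 \eta^{\hn/2}a^kx^{\hn/2}=x^{k/2}(x\eta)^{\hn/2}a^k,
 \label{eq:rescale}
\end{equation}
the pair $(C,D)$ is exact at $\eta$ if and only if $(C',D)$ is exact at
$x\eta$. Apply Lemma~\ref{lem:pair} and~\eqref{eq:pair-threshold}. Finite
superpositions of number states or coherent states meet the tail condition
for every $x$, while $M_{x\eta}\to1$ as $x\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
The amplifier has Kraus operators that are nonzero multiples of
$(a^\dagger)^kG^{-\hn/2}$, for $k\geq0$; see~\cite[Eq.~(9)]{Zhe24}. The proof
of Lemma~\ref{lem:pair} applies unchanged to this family. Taking adjoints,
$(C,D)$ meets the resulting condition if and only if
$(D^\dagger,C^\dagger)$ is an exact pair at $1/G$. Finally,
$M_{1/G}=(G+1)/(G-1)$.
\end{proof}

\section{Stability of the converse at unbounded energy}\label{sec:stability}

A sequence of codes can spread out over phase space, so compactness does
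not apply to the codes themselves. We use it to prove an inequality at one
phase-space point, and then integrate. Assume $M>M_\eta$ throughout this
section. The symbol $\lesssim$ hides constants that depend only on $M$ and
$\eta$.

\subsection{A local inequality}

Let $t\in\{1,\eta,\gamma\}$, and let $g$ be a scalar, vector, or matrix
with entries in $\cF_t$. Write $|g(z)|$ for the Euclidean norm of its
entries, and set
\begin{equation}
 \widetilde g(z)\coloneqq|g(z)|e^{-t|z|^2/2},\qquad
 g^*(w)\coloneqq\sup_z\widetilde g(z)e^{-|z-w|}.
\end{equation}
The displacement $(U^t_wg)(z)\coloneqq g(z+w)e^{-t\bar wz-t|w|^2/2}$ is
unitary on $\cF_t$, and it replaces $\widetilde g(z)$ by
$\widetilde g(z+w)$. The mean-value inequality for $|U^t_zg|^2$ on the unit
disk gives $\widetilde g(z)^2\lesssim\int_{|\zeta-z|<1}\widetilde g^2\,dA$.
Consequently,
\begin{equation}
 g^*(w)^2\lesssim\int\widetilde g(\zeta)^2e^{-2|\zeta-w|}\,dA(\zeta),
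 \qquad
 \int g^*(w)^2\,dA(w)\lesssim\norm g_{\cF_t}^2.
 \label{eq:maximal}
\end{equation}

For $u\in\cF_\eta^M$ and $c\in\cF_1^M$, let
$F_{ij}\coloneqq(\bra{u_i}\otimes I_E)V\ket{c_j}\in\cF_\gamma$. Decompose
$F=fI+H$ with $\Tr H=0$. Thus $f$ is the amplitude for correct transmission
and $H$ is the amplitude for an undetected error. By
\eqref{eq:multiplication},
$\langle F_{ij},g\rangle_\gamma=\langle c_j,u_ig\rangle_1$. Taking $g=z^k$
gives
\begin{equation}
 \int z^ku\mu^T\,dA=\gamma^{-k}\,\overline{F^{(k)}(0)}.
 \label{eq:taylor}
\end{equation}
Moreover, $U_w^1(hg)=(U_w^\eta h)(U_w^\gamma g)$. Displacing $u$ and $c$ by
$w$ therefore displaces $F$ by $w$.

\begin{lemma}\label{lem:local}
For every $\tau>0$ there is $N_\tau<\infty$ such that, for all $u$, $c$,
and $w$,
\begin{equation}
 \widetilde f(w)\leq\tau\,u^*(w)c^*(w)+N_\tau H^*(w).
 \label{eq:local}
\end{equation}
\end{lemma}
\begin{proof}
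By displacement it suffices to take $w=0$. If the claim fails, then after
rescaling there is a sequence of pairs $(u^{[n]},c^{[n]})$ with
\begin{equation}
 (u^{[n]})^*(0)=(c^{[n]})^*(0)=1,\qquad
 |f^{[n]}(0)|>\tau+n\,(H^{[n]})^*(0).
 \label{eq:violation}
\end{equation}
The normalization gives
\begin{equation}
 |u^{[n]}|\leq e^{\eta|z|^2/2+|z|},\qquad
 |c^{[n]}|\leq e^{|z|^2/2+|z|},\qquad
 |u^{[n]}||\mu^{[n]}|\leq e^{-\gamma|z|^2/2+2|z|}.
 \label{eq:dominate}
\end{equation}
By~\eqref{eq:taylor}, the numbers $f^{[n]}(0)$ are bounded. Hence
\eqref{eq:violation} forces $H^{[n]}\to0$ locally uniformly, and so all its
derivatives at the origin tend to zero.

By Montel's theorem, a subsequence of the pairs converges locally uniformly
to a pair $(u,c)$ of entire functions obeying~\eqref{eq:dominate}. The
moment matrices converge by dominated convergence. By~\eqref{eq:taylor},
their limits are multiples of $I$, and the zeroth has norm at least $\tau$.
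Because $2\eta<(M-1)\gamma$, we can choose $s>\eta$ and $0<t<\gamma$ with
$2s\leq(M-1)t$. The limit pair then contradicts
Proposition~\ref{prop:vanish}.
\end{proof}

\subsection{Summation over Kraus operators and phase space}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $D_\alpha$ and $C_\beta$ be Kraus operators of $\cD$ and $\cE$, with
associated functions $u^\alpha$, $c^\beta$, $f^{\alpha\beta}$, and
$H^{\alpha\beta}$. The branch $(\alpha,\beta)$ produces the vector
$M^{-1/2}\sum_{i,j}\ket j\ket i\ket{F^{\alpha\beta}_{ij}}_E$. Splitting it
along $\ket{\Phi_M}$ and its orthogonal complement gives
\begin{equation}
 (1-\varepsilon)p=\sum_{\alpha,\beta}\lVert f^{\alpha\beta}\rVert_{\cF_\gamma}^2,
 \qquad
 \varepsilon p=\frac1M\sum_{\alpha,\beta}\lVert H^{\alpha\beta}\rVert_{\cF_\gamma}^2.
\end{equation}
The condition $\sum_\alpha D_\alpha^\dagger D_\alpha\leq I$ gives
$\sum_\alpha\widetilde{u^\alpha}(z)^2\leq1$ for every $z$. Trace
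preservation of $\cE$ gives $\sum_\beta\lVert c^\beta\rVert_{\cF_1}^2=M$.
By~\eqref{eq:maximal},
\begin{equation}
 \sup_w\sum_\alpha(u^\alpha)^*(w)^2\lesssim1,\qquad
 \sum_\beta\int(c^\beta)^*(w)^2\,dA\lesssim1,\qquad
 \sum_{\alpha,\beta}\int(H^{\alpha\beta})^*(w)^2\,dA\lesssim\varepsilon.
\end{equation}
Square~\eqref{eq:local}, sum over $\alpha$ and $\beta$, and integrate over
$w$. This gives $(1-\varepsilon)p\lesssim\tau^2+N_\tau^2\varepsilon$, and
hence
\begin{equation}
 p\lesssim\tau^2+(1+N_\tau^2)\varepsilon.
\end{equation}
Choose $\tau$ so that the first term contributes at most $p_0/2$. If
$p\geq p_0$, then $\varepsilon$ has a positive lower bound that is
independent of the code.
\end{proof}

\section{The success probability of finite-energy GKP codes}\label{sec:gkp}

Approximate error correction follows when the reference and the environment
are close to a product state in trace norm. Exact heralded correction
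follows when they are close in operator order. The lower bound below is a
Doeblin-type condition on the complementary channel; compare~\cite{Hir24}.

\begin{lemma}\label{lem:sandwich}
Let $C\colon\CC^M\to A$ and $\ket\psi_{RBE}\coloneqq\sum_j\ket j_R\otimes
VC\ket j$. Suppose that its marginal satisfies
\begin{equation}
 (1-\theta)\,I_R\otimes\Omega\leq\psi_{RE}\leq(1+\theta)\,I_R\otimes\Omega
 \label{eq:sandwich}
\end{equation}
for some $0\leq\theta<1$ and some nonzero trace-class $\Omega\geq0$. Then
there is an exact code with an isometric encoder onto $\ran C$ and
$p=(1-\theta)/(1+\theta)$.
\end{lemma}
\begin{proof}
Rescale $C$ so that $\Tr\Omega=1$, and let $\ket\Omega_{E'E}$ purify
$\Omega$. Write $\psi_{RE}$ as $(1-\theta)I\otimes\Omega$ plus a positive
remainder. Purify the first term by
$\sqrt{1-\theta}\sum_j\ket j_R\ket j\ket\Omega$, and purify the remainder
in an orthogonal summand of the purifying space. A partial isometry on $B$
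maps $\ket\psi$ to the resulting purification. Projecting onto the first
summand gives a contraction $T\colon B\to\CC^M\otimes E'$ with
\begin{equation}
 (T\otimes I_E)VC=\sqrt{1-\theta}\;I\otimes\ket\Omega.
\end{equation}
Put $\Gamma\coloneqq(C^\dagger C)^{1/2}$. Since $\psi_R$ is the transpose of
$\Gamma^2$, tracing out $E$ in~\eqref{eq:sandwich} gives
$(1-\theta)I\leq\Gamma^2\leq(1+\theta)I$. Encode with $C\Gamma^{-1}$. Decode
with the contraction $(\Gamma\otimes I_{E'})T/\sqrt{1+\theta}$ and discard
$E'$. The composite map is $\frac{1-\theta}{1+\theta}\id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gkp}]
Write $a=(\hat q+i\hat p)/\sqrt2$ and
$\mathsf D(\lambda)\coloneqq e^{\lambda a^\dagger-\bar\lambda a}$. For
$0<x<1$ and $h\coloneqq\sqrt{2\pi/M}$, the finite-energy GKP codewords are
\begin{equation}
 \ket{c_j}\coloneqq\sqrt{2\pi/h}\;x^{\hn/2}
 \sum_{m\equiv j\ (\mathrm{mod}\ M)}\ket{\hat q=mh}.
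\end{equation}
The comb is a tempered distribution, so its Fock coefficients grow at most
polynomially. Hence $\ket{c_j}$ is a vector of finite energy.

We use two identities, which are verified in Appendix~\ref{app:gkp}.
Together they are an operator form of the error-correction matrix computed
in~\cite{Alb18} and~\cite[Eq.~(18)]{Zhe24}. First, with
$\Lambda_M\coloneqq\sqrt{\pi/M}\,(\ZZ+i\ZZ)$,
\begin{equation}
 \sum_{j,k}\ketbra jk\otimes\ketbra{c_j}{c_k}
 =\sum_{\lambda\in\Lambda_M}W_\lambda\otimes
 x^{\hn/2}\mathsf D(\lambda)x^{\hn/2}.
 \label{eq:poisson}
\end{equation}
Here each $W_\lambda$ is unitary, $W_0=I$, and the series converges in trace
norm. Second, with $\xi\coloneqq x\eta$ and
$y\coloneqq x\gamma/(1-\xi)<1$,
\begin{equation}
 \Tr_B\!\left[Vx^{\hn/2}\mathsf D(\lambda)x^{\hn/2}V^\dagger\right]
 =\frac{e^{-\xi|\lambda|^2/[2(1-\xi)]}}{1-\xi}\;
 y^{\hn/2}\,\mathsf D\!\left(\frac\lambda{\sqrt{1-\xi}}\right)y^{\hn/2}.
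 \label{eq:complement}
\end{equation}

The factors $y^{\hn/2}$ in~\eqref{eq:complement} do not depend on $\lambda$.
With $\Omega\coloneqq y^{\hn}/(1-\xi)$, we therefore have
$\psi_{RE}=\Omega^{1/2}(I+\Delta)\Omega^{1/2}$, where $\Delta$ collects the
terms with $\lambda\neq0$. It is a weighted sum of unitaries, so
\begin{equation}
 \norm\Delta\leq\theta\coloneqq
 \Bigl(\sum_{k\in\ZZ}\varrho^{k^2}\Bigr)^2-1,
 \qquad
 \varrho\coloneqq\exp\!\left(-\frac{\pi\xi}{2M(1-\xi)}\right).
\end{equation}
The operator $\Delta$ is self-adjoint because $\psi_{RE}$ is and
$\Omega^{1/2}$ has dense range. Thus~\eqref{eq:sandwich} holds. Using
$\sum_k\varrho^{k^2}\leq(1+\varrho)/(1-\varrho)$, we find
\begin{equation}
 1-\frac{1-\theta}{1+\theta}=2\left(1-\frac1{1+\theta}\right)
 \leq\frac{8\varrho}{(1+\varrho)^2}.
\end{equation}
As $x\to1$, we have $8\varrho\to\delta$. The right side is therefore less
than $\delta$ for all $x$ sufficiently close to one. Since $\delta<1$, this
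also gives $\theta<1$, and Lemma~\ref{lem:sandwich} completes the proof.
\end{proof}

\section{Single-copy purification of two-mode Gaussian states}
\label{sec:gaussian}

We now prove Theorem~\ref{thm:gaussian}. Condition~\eqref{eq:filter} says
that $X\otimes Y$ maps $\supp\rho$ onto the line $\CC\ket{\Phi_M}$, so only
the support matters. This line contains no nonzero product vector. The
condition therefore fails whenever the support is the closed span of
product vectors.

\subsection{The dark mode}

Remove the means by local displacements. By Williamson's theorem, $\rho$
is a product of thermal states of two normal modes. If both symplectic
eigenvalues exceed one, the support is the whole space and purification is
impossible. Otherwise, since $\rho$ is mixed, exactly one normal mode is in
its vacuum. Following~\cite{Wil26}, we call it the dark mode.

Its annihilation operator splits as $d=d_A+d_B$, where each part is linear
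in the quadratures of one party, and $\supp\rho=\ker d$. Define the real
numbers
\begin{equation}
 \chi_A\coloneqq[d_A,d_A^\dagger],\qquad
 \chi_B\coloneqq[d_B,d_B^\dagger],\qquad \chi_A+\chi_B=1.
\end{equation}
Appendix~\ref{app:covariance} shows that
\begin{equation}
 \chi_B-\chi_A=\frac{\det\Sigma_A-\det\Sigma_B}{\det\Sigma-1}.
 \label{eq:chi}
\end{equation}
Exchanging the parties if necessary, assume $\chi_B\geq\chi_A$. We must
show that $\rho$ yields $\Phi_M$ exactly if and only if $M<\chi_B-\chi_A$.
Since $\chi_B>0$, a Gaussian unitary on $B$ brings $d_B$ to the form
$\sqrt{\chi_B}\,b$, where $b$ is the annihilation operator of $B$.

\subsection{Three normal forms}

\step{Case $\chi_A>0$.}
A Gaussian unitary on $A$ makes $d$ proportional to $b-\lambda a$ for some
$\lambda$. Its kernel is the closed span of the coherent product states
$\ket\alpha\ket{\lambda\alpha}$, so purification is impossible. This agrees
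with the criterion, because $\chi_B-\chi_A<1$.

\step{Case $\chi_A=0$.}
Now $d_A$ is a complex multiple of one quadrature, possibly zero. We may
take $d$ proportional to $b-\lambda\hat q$. Its kernel consists of the
vectors $\int g(q)\ket q\ket{\lambda q}\,dq$ with $g\in L^2(\mathbb R)$,
where $\ket{\lambda q}$ is a coherent state. Let
$X(\cdot)\in L^2(\mathbb R;\CC^M)$ be the integral kernel of $X$. The
images of these vectors are $\int g(q)\,X(q)\otimes Y\ket{\lambda q}\,dq$.
If all of them lie in $\CC\ket{\Phi_M}$, then so does
$X(q)\otimes Y\ket{\lambda q}$ for almost every $q$. This product vector
must vanish, so purification is impossible. Here $\chi_B-\chi_A=1$, again
in agreement with the criterion.

\step{Case $\chi_A<0$.}
A Gaussian unitary on $A$ makes $d$ proportional to
$b-\sqrt\xi\,a^\dagger$, where $\xi\coloneqq|\chi_A|/\chi_B\in(0,1)$. A
vector lies in the kernel exactly when its Fock coefficients satisfy
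$\sqrt{n+1}\,\psi_{m,n+1}=\sqrt{\xi m}\,\psi_{m-1,n}$. This recursion has a
one-dimensional solution space on each diagonal $m-n=k\geq0$, and only the
zero solution on the others. The kernel therefore has the orthogonal basis
\begin{equation}
 \ket{\psi_k}\coloneqq\sum_{m\geq0}\ket m_A\otimes\xi^{\hn/2}a^k\ket m,
 \qquad k\geq0,
 \label{eq:kernel}
\end{equation}
with $B$ identified with $\cH$. Taking transposes in the number basis,
\begin{equation}
 (X\otimes Y)\ket{\psi_k}=\sum_j\ket j\otimes Y\xi^{\hn/2}a^kX^T\ket j.
\end{equation}
Thus~\eqref{eq:filter} holds if and only if $(X^T,Y)$ is an exact pair at
$\xi$. Any exact pair can be rescaled to contractions. By
\eqref{eq:pair-threshold}, purification is possible if and only if
\begin{equation}
 M<\frac{1+\xi}{1-\xi}=\frac{\chi_B-\chi_A}{\chi_B+\chi_A}=\chi_B-\chi_A.
\end{equation}
This proves the criterion~\eqref{eq:gaussian}.

The two-mode squeezed vacuum is proportional to
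$\sum_m\ket m\otimes x^{\hn/2}\ket m$ with $x=\tanh^2r$. By
\eqref{eq:rescale}, applying $K_k$ to its second arm gives a nonzero
multiple of~\eqref{eq:kernel} with $\xi=\eta\tanh^2r$. The last assertion
of Theorem~\ref{thm:gaussian} follows.\hfill$\square$

\section{Conclusion and future research}\label{sec:conclusion}

One pure-loss mode carries $M$ levels exactly, with positive heralded
probability, if and only if $M<(1+\eta)/(1-\eta)$. For $\eta\leq1/3$, one
mode cannot carry a qubit in this sense, while two modes carry every finite
dimension. The same threshold governs the quantum-limited amplifier and the
exact single-copy purification of mixed two-mode Gaussian states. In the
latter problem, the answer depends only on how the canonical commutator of
a dark mode is divided between the two parties. We leave three questions
open.

\paragraph{The optimal success probability.}
Theorem~\ref{thm:gkp} applies only when $M$ is a constant factor below
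$\eta/(1-\eta)$. From there up to $M_\eta$, we have shown only that $p>0$
is attainable. We do not know the optimal value even for a qubit at
balanced loss.

\paragraph{Quantitative stability.}
The compactness argument in Theorem~\ref{thm:stable} gives no rate at which
$p$ must vanish with $\varepsilon$. It also excludes the boundary
$M=M_\eta$, such as a qutrit at $\eta=1/2$. Exact codes are impossible
there, but we have not ruled out a sequence with $\varepsilon\to0$ and $p$
bounded away from zero.

\paragraph{Several dark modes.}
A multimode Gaussian state can have several dark modes, whose local parts
need not commute with each other. Our determinant uses one complex
variable, corresponding to one environment mode. A classification of all
bipartite Gaussian states would need a substitute for it.

\section*{Statement on AI-assisted preparation}

This manuscript, including its proofs, was produced by an AI model. It has
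not been independently refereed.

\begingroup
\raggedright
\endgroup

\appendix
\section{Proof of the two GKP identities}\label{app:gkp}

\step{1. The lattice expansion.}
On $\CC^M$, define $\mathsf X\ket k\coloneqq\ket{k+1}$, with addition
modulo $M$, and $\mathsf Z\ket k\coloneqq e^{2\pi ik/M}\ket k$. Since
$h^2=2\pi/M$, Poisson summation gives
\begin{equation}
 \sum_{l\in\ZZ}e^{-2\pi ilk/M}e^{ilh\hat q}
 =\frac{2\pi}h\sum_{n\equiv k\ (\mathrm{mod}\ M)}
 \ketbra{\hat q=nh}{\hat q=nh}
\end{equation}
as forms on Schwartz functions. Multiply on the left by $e^{-imh\hat p}$,
tensor with $\ketbra{k+m}k$, and sum over $k$ and $m\in\ZZ$. The result is
\begin{equation}
 \sum_{m,l\in\ZZ}\mathsf X^m\mathsf Z^{-l}\otimes e^{-imh\hat p}e^{ilh\hat q}
 =\frac{2\pi}h\sum_{j,k}\ketbra jk\otimes
 \sum_{n'\equiv j,\ n\equiv k}\ketbra{\hat q=n'h}{\hat q=nh}.
\end{equation}
Up to a phase, $e^{-imh\hat p}e^{ilh\hat q}$ equals $\mathsf D(\lambda)$
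with $\lambda=\sqrt{\pi/M}\,(m+il)$. Taking Fock matrix elements and
inserting the factors $x^{\hn/2}$ proves~\eqref{eq:poisson} entry by entry.

The Hilbert--Schmidt norm of $x^{\hn/4}\mathsf D(\lambda)x^{\hn/4}$ decays
as a Gaussian in $\lambda$, because its square is proportional to the
overlap of a thermal state with a displaced copy of itself. Since
$x^{\hn/4}$ is Hilbert--Schmidt, the trace norm of
$x^{\hn/2}\mathsf D(\lambda)x^{\hn/2}$ has Gaussian decay too. The series
in~\eqref{eq:poisson} therefore converges in trace norm.

\step{2. The complementary channel.}
Let $\ket{e_z}\coloneqq e^{za^\dagger}\ket0$. Then
$V^\dagger\ket{e_\zeta}\ket{e_w}=\ket{e_{\sqrt\eta\zeta+\sqrt\gamma w}}$ and
\begin{equation}
 \bra{e_z}x^{\hn/2}\mathsf D(\lambda)x^{\hn/2}\ket{e_w}
 =\exp\!\left[-\tfrac12|\lambda|^2+\sqrt x\,(\lambda\bar z-\bar\lambda w)
 +x\bar zw\right].
 \label{eq:element}
\end{equation}
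Compute the trace over $B$ with the resolution of the identity
$\pi^{-1}\int e^{-|\zeta|^2}\ketbra{e_\zeta}{e_\zeta}\,dA=I$. Use
$\pi^{-1}\int e^{-s|\zeta|^2+\alpha\bar\zeta+\beta\zeta}dA
=s^{-1}e^{\alpha\beta/s}$ with
\begin{equation}
 s=1-\xi,\qquad \alpha=\sqrt\xi\,(\lambda+\sqrt{x\gamma}\,w),\qquad
 \beta=\sqrt\xi\,(-\bar\lambda+\sqrt{x\gamma}\,\bar z).
\end{equation}
The matrix element of the left side of~\eqref{eq:complement} between
$\bra{e_z}$ and $\ket{e_w}$ is then
\begin{equation}
 \frac1{1-\xi}\exp\!\left[\frac{-\frac12(1+\xi)|\lambda|^2
 +\sqrt{x\gamma}\,(\lambda\bar z-\bar\lambda w)+x\gamma\bar zw}{1-\xi}\right].
\end{equation}
By~\eqref{eq:element}, the right side of~\eqref{eq:complement} has the same
matrix element.

\section{The dark-mode commutators from the covariance matrix}
\label{app:covariance}

Let $J\coloneqq\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
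and $\mathbf J\coloneqq J\oplus J$. Every $2\times2$ matrix $N$ satisfies
$NJN^T=(\det N)J$. Write $\Sigma=\mathsf S(I\oplus\nu I)\mathsf S^T$, where
$\mathsf S$ is symplectic and $\nu^2=\det\Sigma>1$. Label the block rows of
$\mathsf S$ by $A,B$ and its block columns by the normal modes $1,2$.

The normal-mode quadratures are obtained from the physical ones by
$\mathsf S^{-1}=\mathbf J\mathsf S^T\mathbf J^{-1}$. The $(1,A)$ block of
this matrix has determinant $\det\mathsf S_{A1}$, so
$\chi_A=\det\mathsf S_{A1}$. The $AA$ block of
$\mathsf S\mathbf J\mathsf S^T=\mathbf J$ gives
$\det\mathsf S_{A2}=1-\chi_A$. Now take the $AA$ block of
\begin{equation}
 \Sigma\mathbf J\Sigma=\mathsf S(J\oplus\nu^2J)\mathsf S^T.
\end{equation}
With $\Sigma_{AB}$ denoting the off-diagonal block of $\Sigma$, this gives
\begin{equation}
 \det\Sigma_A+\det\Sigma_{AB}=\chi_A+\nu^2(1-\chi_A).
\end{equation}
Subtracting the corresponding identity for $B$ proves~\eqref{eq:chi}. The
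same ratio of determinants occurs in one branch of the formula for the
Gaussian R\'enyi-2 entanglement of these states~\cite{AGS12}.

\end{document}
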